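# Bilevel RLHF without Coverage: An Exact Alignment Objective from Single Preference Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel formulations of reinforcement learning from human feedback (RLHF) score a reward model on comparisons generated by the policy that the model induces. Existing theory explains how to optimize this score, but does not turn a high score into a high true return. We construct an upper-level objective that does. It is explicit, smooth and bounded, and it labels no trajectory twice. In every finite-horizon MDP, and for every population of anonymous Bradley–Terry labelers, it equals a constant, plus $V$ times the true value of the policy, minus a penalty comparable to the squared error of the reward model. Here $V$ is twice the return variance of a reference policy, which need not cover anything. For a realizable reward, regret is therefore at most the optimization gap divided by $V$, and we prove that the factor $1/V$ is optimal. With linear rewards, a separate scoring parameter and a KL-regularized lower level, every stationary point gives an optimal policy. The objective also removes global realizability from online RLHF. One can compete with any candidate policy at rate $T^{-1/2}$, paying only the squared reward error on that policy and on the reference.

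## 1 Introduction

A reward model is fitted to one distribution of behavior and then used to produce another. Chakraborty et al. (2024) proposed to handle this shift with a bilevel program, PARL. Its lower level optimizes a policy for the reward model, and its upper level evaluates the result on data from that policy. Later work has made the program faster to solve, with guarantees stated in terms of the upper-level objective itself. Two questions remain. *(i) Is there an upper-level objective, computed from ordinary preference labels, whose optimization gap bounds the true regret without a coverage assumption? (ii) Can such labels reveal that the reward model is wrong on the policy under evaluation?*

The obstacle is that one binary label confounds noise with model error. A policy that is always mediocre can have the same win rate as a policy that alternates between excellent and poor outcomes, although their expected returns differ. Relabeling a pair helps if all labelers share one return function. It does not resolve the ambiguity when they are anonymous and disagree.

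We separate the two cases by counting upsets. A policy whose quality varies in ways that the model misses beats strong opponents more often than predicted, and loses to weak ones more often than predicted. We prove that a corrected upset rate measures the mean squared error of the model up to constant factors, however large that error is. The upset rate is linear in the labels, so it can serve as a penalty in a per-sample loss. Our contributions are as follows.

- **An exact upper-level objective.** We give an objective that equals the true value minus a squared-error penalty, up to a positive scale and an additive constant (Theorem 1). In the realizable, unregularized case, letting the upper level choose the reference makes every maximizer optimal in every MDP (Corollary 2).
- **Stationarity for the true return.** With a separate linear scoring model, approximate stationary points of the objective are approximate stationary points of the true return. With a linear, KL-regularized lower level, all stationary points are globally optimal (Theorem 2).
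- **Online RLHF without global realizability.** Regret against a policy depends only on the squared error of a reward model on that policy and on the reference. Elsewhere the model may be arbitrarily wrong and the labelers may disagree arbitrarily (Theorem 3).
- **Matching lower bounds.** The factor $1/V$, the on-policy squared-error term and the use of policy-dependent data are each necessary (Theorem 4).

## 2 Related Works

**Bilevel RLHF.** The formulation of Chakraborty et al. (2024) was carried to language models by Ding et al. (2024). Algorithms and rates for these problems appear in Shen et al. (2024), Saxena et al. (2026), Gaur et al. (2026) and Wu et al. (2026). They control optimization error, whereas we ask which objective makes that error control regret. Gauthier et al. (2026) study the reverse hierarchy, in which the policy leads.

**Preference-Based RL.** Offline regret bounds require coverage (Zhu et al., 2023). Online bounds replace coverage by exploration and assume a globally realizable model (Wang et al., 2023; Xie et al., 2024; Chen et al., 2025). For scalar rewards, Hong et al. (2026) allow misspecification that is small at every state and action. Zhang and Ying (2024) avoid a reward model by labeling each pair many times. Win-rate objectives (Azar et al., 2024) also need no reward model, but they do not maximize expected return.

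**Performative Scoring.** A proper score can reward a forecaster for steering toward predictable outcomes (Othman and Sandholm, 2010). The closest work to ours is Boeken et al. (2025), who repair this with an observed utility or an unbiased estimate of a divergence. In our setting the utility is unobserved, and one Bernoulli label gives no unbiased estimate of a squared probability error. Barber (2020) proves a related impossibility for general binary regression.

**Heterogeneous Labelers.** Anonymous comparisons do not identify average utility (Siththaranjan et al., 2024), and every method suffers worst-case distortion (Gölz et al., 2025). Our bounds show that the loss is controlled by disagreement on just the comparator and the reference.

**Borrowed Tools.** It is classical that unmodeled variation flattens a logistic response curve (Lumsden, 1977; Neuhaus et al., 1991). We also use sums around triangles of comparisons (Jiang et al., 2011), first-order debiasing (Chernozhukov et al., 2018), and exponential weights over policies (Auer et al., 2002; McMahan and Streeter, 2009). The new step is the global, two-sided error bound in Lemma 1 and the objective built from it.

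## 3 Problem Formulation

Consider a finite-horizon MDP with finite state and action spaces and arbitrary stochastic transitions. We identify a policy with its distribution over the set $\mathcal T$ of trajectories, and we allow mixtures of policies.

A labeler is a return function $u:\mathcal T\to[0,R]$, where $R\ge1$. It need not be a sum of Markov rewards. Each comparison $(\tau_i,\tau_j)$ is answered by an unobserved labeler drawn independently from a fixed population. The label follows the Bradley–Terry model
$$
\mathbb P(y_{ij}=1\mid u)=\sigma\big(u(\tau_i)-u(\tau_j)\big),\qquad \sigma(z)=1/(1+e^{-z}).
$$
The usual model, in which $u$ is not random, is called the *single-labeler* case. The true value of a policy is
$$
J(\pi)=\mathbb E_{u,\,\tau\sim\pi}[u(\tau)]-Z(\pi),
$$
where $Z$ is a known cost. The main examples are $Z=0$ and $Z(\pi)=\beta\,\mathrm{KL}(\pi\|\pi_0)$.

### 3.1 Policy Alignment as a Bilevel Problem

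Given reward models $r_\nu:\mathcal T\to[0,R]$ and a policy class $\Pi$, we consider
$$
\begin{aligned}
&\textsf{(upper)}\qquad \max_\nu\ G(\pi_\nu,r_\nu)\\
&\textsf{(lower)}\qquad \text{s.t. }\ \pi_\nu\in\arg\max_{\pi\in\Pi}\ \mathbb E_{\tau\sim\pi}[r_\nu(\tau)]-Z(\pi).
\end{aligned}\tag{1}
$$

**Lower Level (LL):** The maximizer need not be unique, and any selection is allowed. We assume $Z(\pi)\in[0,R]$ for every policy that is evaluated. For the KL cost with $\pi_0\in\Pi$, each $\pi_\nu$ satisfies this, by comparison with $\pi_0$.

**Upper Level (UL):** The objective $G$ is the expectation of a score that we are free to design. We use a reference policy $\mu$ and draw $\tau_0\sim\pi$ and $\tau_1,\tau_2,\tau_3\sim\mu$ independently. For a reward model $r$, write
$$
\Delta_{ij}=r(\tau_i)-r(\tau_j),\qquad d_{ij}=u(\tau_i)-u(\tau_j)-\Delta_{ij}
$$
for the predicted difference and its error. With expectations also over $u$, define
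$$
V=\mathbb E\big(u(\tau_1)-u(\tau_2)\big)^2,\qquad
\mathcal E_\pi=\mathbb E\,d_{01}^2,\qquad
\mathcal E_\mu=\mathbb E\,d_{12}^2,\qquad
Q=V\mathcal E_\pi+\mathcal E_\mu. \tag{2}
$$
We display the arguments, as in $V(\mu)$ or $Q(\pi,r)$, when needed. For a population, $\mathcal E_\pi$ and $\mathcal E_\mu$ include the variance across labelers.

**Remark 1 (Contrast with coverage).** The quantity $V$ does not relate $\mu$ to any other policy. The reference may be supported on one good and one bad trajectory that no policy of interest ever produces.

### 3.2 The Likelihood Objective as a Special Case

The RLHF instance of PARL takes $G$ to be the log-likelihood of a label on two trajectories from $\pi_\nu$. For a single labeler, this is minus a divergence, minus the entropy of the labels. The entropy changes with the policy and does not measure its value. This is the difficulty described by Othman and Sandholm (2010). We therefore seek an objective that penalizes on-policy error but contains no on-policy entropy.

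## 4 Proposed Approach: An Objective that Counts Upsets

We request two labels, $y_{01}$ and $y_{23}$, and form the normalized residuals
$$
\rho_{ij}=\frac{y_{ij}-\sigma(\Delta_{ij})}{\sigma'(\Delta_{ij})}.
$$
The conditional mean of $\rho_{ij}$ equals $d_{ij}$ to first order. The score has three parts, in which $Z=Z(\pi)$.

**Value term:** We estimate $V$ times the advantage of $\pi$ over the reference, and correct each factor to first order:
$$
S_{\rm val}=\Delta_{23}^2\,(\Delta_{01}-Z+\rho_{01})+2(\Delta_{01}-Z)\,\Delta_{23}\,\rho_{23}.
$$
The remaining bias can have either sign, so an optimizer could exploit it.

**Upset term:** To dominate that bias, we use
$$
S_{\rm ups}=2\Delta_{12}\,\rho_{01}+\Delta_{23}\,\rho_{23}.
$$
The first summand is positive when $\tau_0$ beats an opponent that the model rates above $\tau_2$, or loses to one that it rates below $\tau_2$. The second summand cancels the first-order effect of errors on the reference.

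**Fit term:** We apply the log-likelihood only to the reference pair, whose entropy does not depend on $\pi$:
$$
S_{\rm fit}=\log\big(2\sigma((2y_{23}-1)\Delta_{23})\big).
$$

Let $\kappa=\sigma'(R)$ and $L=8R^2/\kappa$, so that $32R^2\le L\le32R^2e^R$. The objective is
$$
G(\pi,r)=\mathbb E[S],\qquad S=S_{\rm val}-\lambda S_{\rm ups}+MS_{\rm fit},\qquad \lambda=8L^4,\quad M=3L^{10}. \tag{3}
$$
The weights depend only on $R$, and we have not tried to make them small. Since $|\rho_{ij}|\le1/\kappa$, we have $|S_{\rm val}|\le L^2$, $|S_{\rm ups}|\le L$ and $|S_{\rm fit}|\le R$. Hence $|S|\le L^{11}$.

**Remark 2.** No term in (3) multiplies two labels. A coin flip can therefore select just one of the two comparisons and still give an unbiased estimate. For fixed $\mu$ and a differentiable lower level, the hypergradient is $\mathbb E[\nabla_\nu S+S\,\nabla_\nu\log\pi_\nu(\tau_0)]$, which is the form used by PARL.

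For a finite set of candidates $(\pi_i,r_i)$, Algorithm 1 maximizes $G$ globally. The candidates may be the pairs $(\pi_\nu,r_\nu)$ in (1), or all pairs from a policy class and a reward class.

> **Algorithm 1: Exponential weights for the upper level**
>
> **Input:** candidates $(\pi_i,r_i)_{i=1}^N$, reference $\mu$, step size $\eta$. Let $p_1$ be uniform.
>
> For $t=1,\dots,T$:
> 1. Draw $i_t\sim p_t$, then $\tau_0\sim\pi_{i_t}$ and $\tau_1,\tau_2,\tau_3\sim\mu$. Obtain $y_{01}$ and $y_{23}$.
> 2. Compute the score $S_i$ of each candidate on these data, and set
> $$\hat\ell_{t,i}=\frac{\pi_i(\tau_0)}{\sum_jp_{t,j}\pi_j(\tau_0)}\cdot\frac{1-S_i/L^{11}}2 .$$
> 3. Set $p_{t+1,i}\propto p_{t,i}\exp(-\eta\hat\ell_{t,i})$.

The transition probabilities cancel in the ratio, so they need not be known.

## 5 Alignment and Convergence Analysis

Theorems 1 and 3 hold in the general model of Section 3. The following assumptions are used only where they are named.

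**Assumption 1 (Realizability).** There is a single labeler, and $u=r_{\nu^*}$ for some $\nu^*$.

**Assumption 2 (Linear scoring model).** There is a single labeler, and $\mu$ is fixed with $V>0$. The upper-level variable is $(\nu,\omega)$ and the objective is $G(\pi_\nu,r_\omega)$. Here $r_\omega=\langle\omega,\phi(\cdot)\rangle$ takes values in $[0,R]$ for $\omega$ in a compact convex set $\Omega$, and $u=r_{\omega^*}$ for some $\omega^*\in\Omega$. The policies $\pi_\nu$ have a common support, on which $\|\nabla_\nu\log\pi_\nu(\tau)\|\le B$. Also, $\|\nabla_\nu Z(\pi_\nu)\|\le B$.

We first analyze the three parts of the score. Let $P$, $U$ and $F$ be the expectations of $S_{\rm val}$, $S_{\rm ups}$ and $S_{\rm fit}$. With $H_2$ the binary entropy, define
$$
A=J(\pi)-\mathbb E\,u(\tau_1),\qquad I(\mu)=\log2-\mathbb E\,H_2\big(\sigma(u(\tau_1)-u(\tau_2))\big).
$$
For a single labeler, a dot denotes the derivative at $s=0$ along $r+s(u-r)$, with $\pi$, $\mu$ and $Z$ held fixed.

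**Lemma 1 (Upsets measure squared error).**
$$
\frac{V\mathcal E_\pi}{4L}-L^5\mathcal E_\mu\ \le\ U\ \le\ 4L\,V\mathcal E_\pi+L^5\mathcal E_\mu .
$$
*For a single labeler, $-\dot U$ satisfies the same two bounds.*

This answers question (ii). If a model is accurate on one reference with $V>0$, its mean squared error on any other policy can be estimated within a factor $e^{O(R)}$ by averaging a bounded statistic. The two policies need not overlap.

**Lemma 2 (Value).** *We have $|P-VA|\le L^3Q$. For a single labeler, $|\dot P|\le L^3Q$.*

**Lemma 3 (Fit).** *We have $\kappa\mathcal E_\mu/2\le I(\mu)-F\le\mathcal E_\mu/8$ and $\kappa V/2\le I(\mu)\le V/8$. For a single labeler, $\dot F\ge\kappa\mathcal E_\mu$.*

The lemmas are proved in Appendix G. Together they give the main result, which is proved with its corollaries in Appendix C.

**Theorem 1 (Exact alignment objective).** *Consider any population, any distributions $\pi,\mu$ on $\mathcal T$, any cost $Z\in[0,R]$ and any $r:\mathcal T\to[0,R]$. Let*
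$$
W(\pi,\mu)=V(\mu)\big(J(\pi)-\mathbb E\,u(\tau_1)\big)+M\,I(\mu).
$$
*Then*
$$
W(\pi,\mu)-L^{10}Q\ \le\ G(\pi,r)\ \le\ W(\pi,\mu)-Q. \tag{4}
$$
*For a single labeler, also $\dot G\ge Q$.*

For a fixed reference, $W$ is $VJ(\pi)$ plus a constant. No reward model can raise the score of a policy above this level, and a model with zero error attains it.

**Corollary 1 (Regret without coverage).** *Fix $\mu$ with $V>0$. For any two pairs $(\pi,r)$ and $(\pi^\circ,r^\circ)$,*
$$
J(\pi^\circ)-J(\pi)\ \le\ \frac{G(\pi^\circ,r^\circ)-G(\pi,r)}V+L^{10}\Big(\mathcal E_{\pi^\circ}(r^\circ)+\frac{\mathcal E_\mu(r^\circ)}V\Big). \tag{5}
$$
*Under Assumption 1, $\nu^*$ solves (1), and every $\varepsilon$-maximizer $\nu$ satisfies $\max_\Pi J-J(\pi_\nu)\le\varepsilon/V$.*

This answers question (i). The error terms in (5) concern only the comparator, and they are of second order.

**Remark 3 (Likelihood fitting does not satisfy (5)).** Take $R=1$, $Z=0$ and a one-step problem. Actions $a$ and $b$ have returns $3/4$ and $1/2$, and the reference action returns $0$ or $1/2$ with equal probability. Two models are exact on the reference. On $(a,b)$, the model $r^\circ$ predicts $(3/4+\varepsilon,\,0)$ and the model $r'$ predicts $(3/4,\,4/5)$.

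By the divergence bounds in Appendix G.5, $r'$ has higher expected log-likelihood on every pair on which the models differ. Maximum likelihood therefore selects $r'$ under every comparison distribution that distinguishes them, and the resulting policy has regret $1/4$. By (5), the maximizer of $G$ is $r^\circ$ once $L^{10}\varepsilon^2<1/4$.

The condition $V>0$ can be removed by letting the upper level choose the reference.

**Corollary 2 (No given reference).** *Under Assumption 1, maximize $G(\pi_\nu,r_\nu)$ over $(\nu,\nu',\nu'')$ with $\mu=(\pi_{\nu'}+\pi_{\nu''})/2$. Let $V^*$ be the supremum of $V(\mu)$ over these references. Every $\varepsilon$-maximizer satisfies*
$$
V^*\big(\max_\Pi J-J(\pi_\nu)\big)\le2\varepsilon/\kappa .
$$
*If $Z=0$, then in every MDP it satisfies $\max_\Pi J-J(\pi_\nu)\le(4\varepsilon/\kappa)^{1/3}$.*

Gradient methods for bilevel problems return approximate stationary points, so we consider these next. Let $\mathrm{gap}_\omega=\max_{\omega'\in\Omega}\langle\nabla_\omega G,\omega'-\omega\rangle$. A point is *stationary* if no feasible direction has positive derivative.

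**Theorem 2 (Stationary points).** *Under Assumption 2, every $(\nu,\omega)$ satisfies*
$$
Q\le\mathrm{gap}_\omega,\qquad \big\|V\,\nabla_\nu J(\pi_\nu)-\nabla_\nu G\big\|\le2BL^{10}\,\mathrm{gap}_\omega. \tag{6}
$$
*Suppose also that $\phi$ is a sum of state-action features, that the lower level uses $r_\nu=\langle\nu,\phi\rangle$ with $\nu\in\Omega$, and that it optimizes over all policies with $Z=\beta\,\mathrm{KL}(\cdot\|\pi_0)$, where $\beta>0$ and $\pi_0$ is Markov. Then every stationary point of $G$ on $\Omega\times\Omega$ is a global maximizer, and its policy maximizes $J$.*

The proof is in Appendix D. By (6), a stationarity rate for $G$ becomes a stationarity rate for the true return with the same exponent.

Finally, we analyze Algorithm 1. Let $C_{\rm cov}=\sum_\tau\max_i\pi_i(\tau)$ be the trajectory-level coverability of the candidates (Xie et al., 2024). It is at most $N$ and does not involve $\mu$. Any known upper bound may be used in its place.

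**Theorem 3 (Online RLHF without global realizability).** *Let $V>0$ and $\eta=\sqrt{2\log N/(C_{\rm cov}T)}$. For every population and every candidate $i$, Algorithm 1 satisfies*
$$
J(\pi_i)-\frac1T\sum_{t=1}^T\mathbb E\,J(\pi_{i_t})\ \le\ \frac{2L^{11}}V\sqrt{\frac{2C_{\rm cov}\log N}T}+L^{10}\Big(\mathcal E_{\pi_i}(r_i)+\frac{\mathcal E_\mu(r_i)}V\Big).
$$

The proof is in Appendix E. Up to logarithms, Xie et al. (2024) obtain the same dependence on $C_{\rm cov}$, $N$ and $T$, assuming global realizability, deterministic transitions and a single labeler. Theorem 3 drops all three, at the price of the factor $1/V$ and a larger multiple of $R$ in the exponent. Its misspecification term is not multiplied by coverability or dimension, and the algorithm does not need to know its size.

## 6 Lower Bounds

In this section $R=1$ and $Z=0$. A *$k$-sample objective* consists of an arbitrary set of parameters $\nu$, with a policy $\pi_\nu$ and a randomized scoring procedure for each. The procedure draws at most $k$ trajectories from policies of its choice, possibly adaptively. It obtains labels on disjoint pairs of these draws and returns a number in $[0,1]$.

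Write $G_u(\nu)$ for the mean score under a single labeler $u$, and call $\sup G_u-G_u(\nu)$ the *gap* of $\nu$. The objective may be tailored to the MDP and to the class containing $u$. After affine rescaling, (3) is a $4$-sample objective.

**Theorem 4 (Optimality).**

1. *Let $k\ge2$ and $0<q\le1/(2k)$. There are a one-step MDP and a finite class $\mathcal U$ of labelers with $q/4\le V(\mu)\le q$ for all $u\in\mathcal U$ and all policies $\mu$, such that the following holds. For every $k$-sample objective, some $u\in\mathcal U$ and some $\nu$ have gap at most $k^2q^2$ and regret at least $q/50$.*
2. *There is $c>0$ such that for every $\varepsilon\in(0,1/4]$ there are a one-step MDP, a reference, a reward model and two populations with the following properties. Under both populations, $V=1/2$, $\mathcal E_\mu=0$ and $\mathcal E_\pi\le\varepsilon$ for all $\pi$. Every algorithm, with any number of labels, has expected regret at least $c\varepsilon$ under one of them.*
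3. *For every $k$ and $\varepsilon>0$, there are a one-step MDP, a finite class $\mathcal U$ and a reference with $V=1/8$ such that the following holds. If a $k$-sample objective draws its trajectories independently of $\nu$ and of the labels, then some $u\in\mathcal U$ and some $\nu$ have gap at most $\varepsilon$ and regret at least $3/8$.*

The proof is in Appendix F. By part 1, any bound of the form $\text{regret}\le C\cdot\text{gap}$ needs $C\ge1/(200k^2V)$ on these instances, which matches Corollary 1. Part 2 shows that the term $\mathcal E_\pi$ in Theorem 3 has the right order. Part 3 confirms the premise of PARL that the upper-level data must respond to the policy being evaluated.

## 7 Conclusion

Bilevel RLHF admits an upper-level objective that measures the true value of a policy from single preference labels without coverage. It needs a reference whose returns vary, and a model that is accurate on that reference and on the comparator.

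The results have three limits. The constants are exponential in $R$ and far too conservative to use as practical weights. Algorithm 1 enumerates its candidates. For approximate stationary points, Theorem 2 gives approximate stationarity of the true return, which need not imply small regret.

# Appendix

## A Notations

| Notation | Definition |
|---|---|
| $\alpha,\ \gamma$ | $\sqrt{V\mathcal E_\pi}$ and $\sqrt{\mathcal E_\mu}$, so that $Q=\alpha^2+\gamma^2$ |
| $V_r,\ \alpha_r$ | $\mathbb E\Delta_{12}^2$ and $\sqrt{V_r\mathcal E_\pi}$ |
| $\psi(\Delta,d)$ | $(\sigma(\Delta+d)-\sigma(\Delta))/\sigma'(\Delta)$ |
| $\zeta(\Delta,d)$ | $d-\psi(\Delta,d)$ |
| $\chi(\Delta,d)$ | $d\,\tanh(\Delta/2)\,\psi(\Delta,d)$ |
| $f_{ij}$ | $f(\Delta_{ij},d_{ij})$, for $f\in\{\psi,\zeta,\chi\}$ |

We use the following facts throughout. First, $|\Delta_{ij}|\le R$, $|d_{ij}|\le2R$ and $R\le R^2\le L/32$.

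Second, given the trajectories and the labeler, $\rho_{ij}$ has mean $\psi_{ij}$. Each term of $S$ contains at most one label. Its expectation can therefore be computed with one random $u$, shared by all terms and independent of the trajectories.

Third, Minkowski's inequality gives $|\sqrt{V_r}-\sqrt V|\le\gamma$. Since $\sqrt{\mathcal E_\pi}\le2R$,
$$
|\alpha_r-\alpha|\le2R\gamma. \tag{7}
$$

Finally, for a single labeler, $\Delta_{ij}+d_{ij}$ is constant along $r+s(u-r)$. Using $\sigma''(\Delta)/\sigma'(\Delta)=-\tanh(\Delta/2)$, we get
$$
\dot\Delta_{ij}=d_{ij},\qquad\dot d_{ij}=-d_{ij},\qquad\dot\psi_{ij}=-d_{ij}+\chi_{ij},\qquad\dot\zeta_{ij}=-\chi_{ij}. \tag{8}
$$

## B Additional Lemmas

**Lemma 4.** *For $f\in\{\zeta,\chi\}$, $|\Delta|\le R$ and $|d|\le2R$,*
$$
|f|\le Ld^2,\qquad|\partial_df|\le L|d|,\qquad d^2/L\le\partial_\Delta f\le Ld^2 .
$$

**Lemma 5.** *For $f\in\{\zeta,\chi\}$, let $D_f=f_{02}-f_{01}-f_{12}$. For every realization,*
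$$
D_f=\theta\,\Delta_{12}\,d_{01}^2+\xi,\qquad\text{with }\theta\in[1/L,L]\text{ and }|\xi|\le L|d_{12}|\big(|d_{01}|+2|d_{12}|\big).
$$

Both are proved in Appendix G.

## C Proof of Theorem 1 and Its Corollaries

**Theorem 1.** By definition,
$$
W-G=(VA-P)+\lambda U+M(I-F).
$$
We have $\lambda/(4L)=2L^3$. Since $\kappa\ge8/L$, we also have $M\kappa/2\ge12L^9$. Lemmas 1–3 give
$$
W-G\ \ge\ -L^3(\alpha^2+\gamma^2)+2L^3\alpha^2-8L^9\gamma^2+12L^9\gamma^2\ \ge\ Q. \tag{9}
$$
In the other direction, they give
$$
W-G\ \le\ L^3Q+32L^5\alpha^2+8L^9\gamma^2+\tfrac38L^{10}\gamma^2\ \le\ L^{10}Q .
$$
For a single labeler, $\dot G=\dot P+\lambda(-\dot U)+M\dot F$. The three terms satisfy the same lower bounds as in (9), so $\dot G\ge Q$. ∎

**Corollary 1.** Apply the lower bound in (4) to $(\pi^\circ,r^\circ)$ and the upper bound to $(\pi,r)$:
$$
G(\pi^\circ,r^\circ)-G(\pi,r)\ \ge\ V\big(J(\pi^\circ)-J(\pi)\big)-L^{10}Q(\pi^\circ,r^\circ).
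$$
This is (5). Under Assumption 1, $\pi_{\nu^*}$ maximizes $J$ over $\Pi$ and $Q(\pi_{\nu^*},r_{\nu^*})=0$. Both remaining claims follow by taking this pair as the comparator. ∎

**Corollary 2.** Since $|A|\le2R$, Lemma 3 gives, for all policies and references,
$$
\tfrac{M\kappa}4V(\mu)\le W(\pi,\mu)\le\tfrac M4V(\mu).
$$
Let $(\pi,r,\mu)$ be an $\varepsilon$-maximizer, and let $D=J(\pi_{\nu^*})-J(\pi)\in[0,2R]$. At $\nu^*$, the objective with any admissible reference $\mu'$ equals $W(\pi_{\nu^*},\mu')$. Hence
$$
W(\pi_{\nu^*},\mu')-W(\pi,\mu)\le\varepsilon .
$$
Taking $\mu'=\mu$ gives $V(\mu)D\le\varepsilon$. Taking the supremum over $\mu'$ gives $\kappa V^*\le V(\mu)+4\varepsilon/M$. Therefore
$$
\kappa V^*D\le\varepsilon+8R\varepsilon/M\le2\varepsilon .
$$
If $Z=0$, the variance of $u$ under $(\pi_{\nu^*}+\pi)/2$ is at least $D^2/4$. Thus $V^*\ge D^2/2$, and $D^3\le4\varepsilon/\kappa$. ∎

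## D Proof of Theorem 2

**The bounds in (6).** By linearity of the scoring model, $\dot G=\langle\nabla_\omega G,\omega^*-\omega\rangle$. Theorem 1 then gives $Q\le\mathrm{gap}_\omega$.

Fix $\omega$. The definitions of $S$ and $W$ show that
$$
W-G=\mathbb E_{\tau\sim\pi}[f(\tau)]+f_0\,Z,
$$
where the function $f$ and the number $f_0$ depend on neither $\pi$ nor $Z$.

Apply (4) with $Z=0$ and $\pi$ a point mass. This gives $f\ge0$ and, after averaging, $\mathbb E_\pi f\le L^{10}Q$. Next, $W-G$ lies in $[0,L^{10}Q]$ both at $Z=0$ and at $Z=R$, so $|f_0|\le L^{10}Q$. Since $\nabla_\nu W=V\nabla_\nu J$,
$$
\|V\nabla_\nu J-\nabla_\nu G\|=\big\|\mathbb E_{\pi_\nu}[f\,\nabla_\nu\log\pi_\nu]+f_0\nabla_\nu Z\big\|\le2BL^{10}Q .
$$
This proves (6).

**Global optimality.** At a stationary point, $\mathrm{gap}_\omega=0$. Hence $Q=0$ and $\nabla_\nu G=V\nabla_\nu J$, and so
$$
\langle\nabla_\nu J(\pi_\nu),\ \omega^*-\nu\rangle\le0. \tag{10}
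$$
Write $e=u-r_\nu=\sum_he_h(x_h,a_h)$, where $x_h$ and $a_h$ are the state and action at step $h$. The lower-level solution is given by the soft Bellman equations
$$
q_h(x,a)=r_{\nu,h}(x,a)+\mathbb E[v_{h+1}(x')\mid x,a],\qquad v_h(x)=\beta\log\sum_a\pi_{0,h}(a|x)\,e^{q_h(x,a)/\beta},
$$
with zero terminal value and $\pi_{\nu,h}(a|x)=\pi_{0,h}(a|x)\,e^{(q_h(x,a)-v_h(x))/\beta}$.

Differentiate along $\nu_s=\nu+s(\omega^*-\nu)$ at $s=0$. This gives $q_h'=e_h+\mathbb E[v_{h+1}']$ and $v_h'=\mathbb E_{\pi_\nu}[q_h']$. Thus $\mathrm{Adv}_h=q_h'-v_h'$ is the ordinary advantage function of $\pi_\nu$ for the reward $e$, and $(\log\pi_{\nu_s}(\tau))'=\beta^{-1}\sum_h\mathrm{Adv}_h$. Now write
$$
J(\pi_{\nu_s})=\big(\mathbb E_{\pi_{\nu_s}}r_\nu-Z(\pi_{\nu_s})\big)+\mathbb E_{\pi_{\nu_s}}e .
$$
The bracket is defined for all real $s$ and is maximal at $s=0$, so its derivative vanishes there. The left side of (10) therefore equals
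$$
\frac1\beta\sum_h\mathbb E_{\pi_\nu}\big[e(\tau)\,\mathrm{Adv}_h\big]=\frac1\beta\sum_h\mathbb E_{\pi_\nu}\big[\mathrm{Adv}_h^2\big].
$$
Here we used that $\mathrm{Adv}_h$ has mean zero given the history up to $x_h$.

By (10), every advantage vanishes on the support of $\pi_\nu$, which is the support of $\pi_0$. For any $\pi'$ with finite KL cost, telescoping gives $\mathbb E_{\pi'}e-\mathbb E_{\pi_\nu}e=\mathbb E_{\pi'}\sum_h\mathrm{Adv}_h=0$. On these policies, $J$ thus differs from the lower-level objective by a constant, so $\pi_\nu$ maximizes $J$. Finally, $Q=0$ and (4) show that the point maximizes $G$. ∎

## E Proof of Theorem 3

Let $\bar\pi_t=\sum_jp_{t,j}\pi_j$. Given the past, $\tau_0$ has law $\bar\pi_t$, and $\hat\ell_{t,j}\ge0$ has mean $(1-G(\pi_j,r_j)/L^{11})/2$. Since $|S_j|\le L^{11}$,
$$
\mathbb E\Big[\sum_jp_{t,j}\hat\ell_{t,j}^2\ \Big|\ \text{past}\Big]\le\sum_{\tau:\,\bar\pi_t(\tau)>0}\frac{\sum_jp_{t,j}\pi_j(\tau)^2}{\bar\pi_t(\tau)}\le\sum_\tau\max_j\pi_j(\tau)=C_{\rm cov}.
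$$
Apply $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, to the normalizing constants of the update. This gives the standard inequality
$$
\sum_t\Big(\sum_jp_{t,j}\hat\ell_{t,j}-\hat\ell_{t,i}\Big)\le\frac{\log N}\eta+\frac\eta2\sum_t\sum_jp_{t,j}\hat\ell_{t,j}^2 .
$$
Taking expectations and substituting $\eta$, we obtain
$$
\sum_t\mathbb E\big[G(\pi_i,r_i)-G(\pi_{i_t},r_{i_t})\big]\le2L^{11}\sqrt{2C_{\rm cov}T\log N}.
$$
Apply (5) in each round and divide by $T$. ∎

## F Proof of Theorem 4

### F.1 Part 1

**The instance.** Take $K\ge1+6/(k^2q^2)$ actions. With probability $1-q$, an action yields a *common* trajectory, whose return is $1$. Otherwise action $i$ yields one of two *rare* trajectories, $(i,0)$ or $(i,1)$, with equal probability. Define $g$ by
$$
\sigma(g-1)=\tfrac12\big(\sigma(-1)+\sigma(0)\big), \tag{11}
$$
so that $0.529<g<0.53$.

For $z\in\{0,1\}^K$ and $j\in[K]$, the labeler $u_{z,j}$ gives return $g$ to both rare trajectories of action $j$. It gives return $\mathbf 1\{b=z_i\}$ to $(i,b)$ for $i\ne j$. Note that $u_{z,j}$ does not depend on $z_j$. Let $\mathcal U$ be the class of these labelers.

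Under $u_{z,j}$, action $j$ is optimal, and each other action has regret $q(g-1/2)$. Under any policy, $0.22q\le\mathbb E(1-u)^2\le q/2$. Also,
$$
2(1-q)\,\mathbb E(1-u)^2\le V\le2\,\mathbb E(1-u)^2,
$$
where the left side counts pairs with exactly one rare trajectory. Since $q\le1/4$, it follows that $q/4\le V\le q$.

**Decomposing the score.** Fix $\nu$, and split the runs of its scoring procedure by the number of rare draws.

- Each draw is rare with conditional probability $q$. Runs with at least two rare draws therefore contribute between $0$ and $k^2q^2/2$ to $G_u(\nu)$.
- Before the first rare draw, all labels are fair coins. So the contribution of runs with no rare draw does not depend on $u$. Neither does the probability $w_i(\nu)$ that the first rare draw comes from action $i$, and $\sum_iw_i(\nu)\le1$.
- Consider runs with exactly one rare draw, which comes from action $i$. That draw is labeled at most once, against a trajectory of return $1$. The contribution of these runs is therefore an affine function of $\big(\sigma(u(i,0)-1),\sigma(u(i,1)-1)\big)$, with values in $[0,w_i(\nu)]$.

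Denote the last contribution by $f_i(\nu,z_i)$ when $i$ is suboptimal, and by $f_i(\nu,*)$ when it is optimal. By (11),
$$
f_i(\nu,*)=\tfrac12\big(f_i(\nu,0)+f_i(\nu,1)\big). \tag{12}
$$

**Averaging.** Draw $z$ uniformly, and independently draw a uniform ordered pair $j\ne l$. Let $\nu$ be a $(1/K)$-maximizer of $G_{u_{z,j}}$, chosen as a function of $u_{z,j}$. The decomposition gives
$$
G_{u_{z,j}}(\nu)-G_{u_{z,l}}(\nu)\le\big[f_j(\nu,*)-f_j(\nu,z_j)\big]+w_l(\nu)+k^2q^2/2 .
$$
The bracket has mean zero by (12), because $\nu$ does not depend on $z_j$. Both $w_l(\nu)$ and the probability $\pi_\nu(l)$ of playing $l$ have mean at most $1/(K-1)$.

The labelers $u_{z,j}$ and $u_{z,l}$ have the same law, so the suprema of their objectives have the same mean. Hence
$$
\mathbb E\big[\sup G_{u_{z,l}}-G_{u_{z,l}}(\nu)+\pi_\nu(l)\big]\le\frac3{K-1}+\frac{k^2q^2}2\le k^2q^2 .
$$
For some outcome, the gap under $u_{z,l}$ and $\pi_\nu(l)$ are therefore both at most $k^2q^2\le1/4$. The regret is then at least $\frac34\cdot0.029\,q\ge q/50$. ∎

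### F.2 Part 2

On $[0,1]$, the function $x$ is not a linear combination of $1$, $\sigma(x)$ and $\sigma(x-1)$. Otherwise the identity would extend analytically to $\mathbb R$, where the combination is bounded. Some finitely supported signed measure therefore annihilates these three functions but not $x$. Normalizing its positive and negative parts gives laws $P_1,P_2$ on $[0,1]$. They have equal expectations of $\sigma(x)$ and of $\sigma(x-1)$, and their means differ by some $c_1\in(0,1]$.

The reference action yields two equally likely trajectories, to which all labelers give returns $0$ and $1$. Two further actions yield trajectories $x_1$ and $x_2$ deterministically. The reward model is exact on the reference and equals $1$ on $x_1$ and $x_2$. In the first population:

- with probability $\varepsilon$, $u(x_1)\sim P_1$ and $u(x_2)=1$;
- with probability $\varepsilon$, $u(x_2)\sim P_2$ and $u(x_1)=1$;
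- otherwise, $u(x_1)=u(x_2)=1$.

The second population exchanges $P_1$ and $P_2$. In both, $V=1/2$, $\mathcal E_\mu=0$ and $\mathcal E_\pi\le\varepsilon$.

A return drawn from $P_1$ or $P_2$ is only ever compared with a return of $0$ or $1$. Every label thus has the same law under both populations, and so does the output of any algorithm.

For each deterministic action, the regrets under the two populations sum to $c_1\varepsilon$. For the reference action, they sum to at least $1/2\ge c_1\varepsilon$. The claim follows with $c=c_1/2$. ∎

### F.3 Part 3

Take $K\ge\max\{2,5k/\varepsilon\}$ deterministic actions. Let $u_j$ give return $1$ to action $j$ and $0$ to the others. Add a reference action that returns $0$ or $1/2$ with equal probability, so that $V=1/8$.

The trajectories are drawn from a fixed law. So there are two deterministic actions $j\ne l$ such that the probability of drawing either one is at most $2k/K$. It follows that $|G_{u_j}(\nu)-G_{u_l}(\nu)|\le2k/K$ for all $\nu$.

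A $(k/K)$-maximizer of $G_{u_j}$ then has gap at most $5k/K\le\varepsilon$ under both labelers. Its policy plays one of $j$ and $l$ with probability at most $1/2$. Under the corresponding labeler, its regret is at least $\frac12\cdot\frac34$. ∎

## G Proof of Lemmas

### G.1 Proof of Lemma 4

We have $\psi(\Delta,0)=0$ and $\partial_d\psi=\sigma'(\Delta+d)/\sigma'(\Delta)$. Since $|\sigma''|\le\sigma'\le1/4$ and $\sigma'(\Delta)\ge\kappa$,
$$
|\psi|\le\frac{|d|}{4\kappa},\qquad|\partial_d\zeta|\le\frac{|d|}{4\kappa},\qquad|\partial_d\chi|\le|\psi|+|d\,\partial_d\psi|\le\frac{|d|}{2\kappa}.
$$
Both $\zeta$ and $\chi$ vanish at $d=0$. This proves the first two bounds.

Put $m=\tanh(\Delta/2)$ and $t=\tanh(d/2)$. Then $\sigma'(\Delta)=(1-m^2)/4$, and the addition formula for $\tanh$ gives $\psi=2t/(1+mt)$. Differentiating, for $d\neq0$,
$$
\partial_\Delta\zeta=\frac{t^2(1-m^2)}{(1+mt)^2}=\frac{\big(\sigma(\Delta+d)-\sigma(\Delta)\big)^2}{\sigma'(\Delta)},\qquad\partial_\Delta\chi=\frac dt\,\partial_\Delta\zeta .
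$$
Both derivatives vanish at $d=0$.

By concavity, $|t|\ge|d|\tanh(R)/(2R)$. Since $\tanh^2(1)>1/2$, we get $t^2\ge d^2/(8R^2)$ and $2\le d/t\le3R$. The first expression for $\partial_\Delta\zeta$ is at least $t^2\sigma'(\Delta)\ge d^2/L$, because $(1+mt)^2\le4$. The second is at most $d^2/(16\kappa)$. The third bound follows for both functions. ∎

### G.2 Proof of Lemma 5

We have $\Delta_{02}=\Delta_{01}+\Delta_{12}$ and $d_{02}=d_{01}+d_{12}$. Write
$$
D_f=\big[f(\Delta_{02},d_{01})-f(\Delta_{01},d_{01})\big]+\big[f(\Delta_{02},d_{02})-f(\Delta_{02},d_{01})\big]-f_{12}.
$$
All arguments lie in the rectangle of Lemma 4. By the mean value theorem, the first bracket equals $\theta\Delta_{12}d_{01}^2$ for some $\theta\in[1/L,L]$. The second bracket has absolute value at most $L|d_{12}|(|d_{01}|+|d_{12}|)$. Finally, $|f_{12}|\le Ld_{12}^2$. ∎

### G.3 Proof of Lemma 1

Exchanging $\tau_1$ and $\tau_2$ shows that $\mathbb E[\Delta_{12}\psi_{01}]=-\mathbb E[\Delta_{12}\psi_{02}]$. Also, $\mathbb E[\Delta_{23}\psi_{23}]=\mathbb E[\Delta_{12}\psi_{12}]$. Since $d_{01}-d_{02}+d_{12}=0$,
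$$
U=\mathbb E\big[\Delta_{12}(\psi_{01}-\psi_{02}+\psi_{12})\big]=\mathbb E[\Delta_{12}D_\zeta].
$$
For a single labeler, (8) gives
$$
-\dot U=\mathbb E\big[\Delta_{12}D_\chi-d_{12}D_\zeta\big].
$$
Let $X=|\Delta_{12}d_{01}|$ and $Y=|d_{12}|$. By Lemma 5,
$$
|\Delta_{12}D_f-\theta X^2|\le LXY+2RLY^2,\qquad|d_{12}D_\zeta|\le2RLXY+6RLY^2 .
$$
Each of the two integrands therefore equals $\theta X^2$, for some $\theta\in[1/L,L]$, plus a remainder of absolute value at most
$$
8RL(XY+Y^2)\le\frac{L^2}4(XY+Y^2)\le\frac{X^2}{2L}+\frac{L^5}{16}Y^2 .
$$
Hence both $U$ and $-\dot U$ lie in the interval
$$
\Big[\frac{\mathbb EX^2}{2L}-\frac{L^5}{16}\gamma^2,\ \ 2L\,\mathbb EX^2+\frac{L^5}{16}\gamma^2\Big]. \tag{13}
$$

It remains to compare $\mathbb EX^2$ with $\alpha^2$. The variable $\Delta_{12}$ is independent of $(u,\tau_0,\tau_3)$, so $\mathbb E(\Delta_{12}d_{03})^2=\alpha_r^2$. Since $d_{01}=d_{03}+d_{31}$, Minkowski's inequality gives $|\sqrt{\mathbb EX^2}-\alpha_r|\le R\gamma$. With (7), we get $|\sqrt{\mathbb EX^2}-\alpha|\le3R\gamma\le L\gamma$. Thus
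$$
\alpha^2/2-L^2\gamma^2\le\mathbb EX^2\le2\alpha^2+2L^2\gamma^2 .
$$
Substituting into (13) gives the lower bound $\alpha^2/(4L)-L^5\gamma^2$ and the upper bound $4L\alpha^2+L^5\gamma^2$. ∎

### G.4 Proof of Lemma 2

Let $A_r=\mathbb E\Delta_{01}-Z$, $\delta=\mathbb E\,d_{01}$ and $w=\mathbb E[\Delta_{23}d_{23}]$. Then
$$
A=A_r+\delta,\qquad V=V_r+2w+\gamma^2 .
$$
Moreover, $|A|,|A_r|\le2R$, $|\delta|\le\sqrt{\mathcal E_\pi}\le2R$ and $|w|\le\sqrt{V_r}\,\gamma$.

By independence,
$$
P=V_r(A-\mathbb E\zeta_{01})+2A_r\big(w-\mathbb E[\Delta_{23}\zeta_{23}]\big).
$$
Subtracting $VA$ gives
$$
P-VA=-V_r\,\mathbb E\zeta_{01}-2A_r\,\mathbb E[\Delta_{23}\zeta_{23}]-2w\delta-\gamma^2A. \tag{14}
$$
By Lemma 4, the four terms have absolute values at most $L\alpha_r^2$, $4R^2L\gamma^2$, $2\alpha_r\gamma$ and $2R\gamma^2$. Their sum is at most $L^2(\alpha_r^2+\gamma^2)$.

For a single labeler, $V$ and $A$ are constant along the path. By (8),
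$$
\dot V_r=2w,\qquad\dot A_r=\delta,\qquad\dot\delta=-\delta,\qquad\dot w=\gamma^2-w,\qquad\dot{\mathcal E}_\mu=-2\gamma^2 .
$$
Differentiating (14) gives
$$
\dot P=-2w\,\mathbb E\zeta_{01}+V_r\,\mathbb E\chi_{01}-2\delta\,\mathbb E[\Delta_{23}\zeta_{23}]-2A_r\,\mathbb E[d_{23}\zeta_{23}-\Delta_{23}\chi_{23}]+4w\delta+2\gamma^2A_r .
$$
The six terms have absolute values at most
$$
4RL\alpha_r\gamma,\qquad L\alpha_r^2,\qquad4R^2L\gamma^2,\qquad12R^2L\gamma^2,\qquad4\alpha_r\gamma,\qquad4R\gamma^2 .
$$
Their sum is again at most $L^2(\alpha_r^2+\gamma^2)$.

By (7), $\alpha_r^2+\gamma^2\le2\alpha^2+9R^2\gamma^2\le LQ$. Both claims follow. ∎

### G.5 Proof of Lemma 3

Given $u$ and the pair $(\tau_2,\tau_3)$, write $\Delta=\Delta_{23}$ and $d=d_{23}$. The conditional mean of $S_{\rm fit}$ is
$$
\log2-H_2\big(\sigma(\Delta+d)\big)-\mathrm{KL}\big(\mathrm{Ber}(\sigma(\Delta+d))\,\big\|\,\mathrm{Ber}(\sigma(\Delta))\big).
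$$
The divergence is a Bregman divergence of $z\mapsto\log(1+e^z)$. By Taylor's theorem it equals $\sigma'(z)d^2/2$ for some $z$ between $\Delta$ and $\Delta+d$. Both endpoints lie in $[-R,R]$, so the divergence lies in $[\kappa d^2/2,\ d^2/8]$. Taking expectations proves the first claim.

For a constant model $r$, we have $F=0$ and $\mathcal E_\mu=V$. This gives the second claim.

For a single labeler, $\dot F=\mathbb E\big[(\sigma(\Delta+d)-\sigma(\Delta))\,d\big]\ge\kappa\,\mathcal E_\mu$. ∎
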